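# Just Trial Finitely Often: Causal Validation of Alerting Models That Prevent What They Predict

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Oberst (2025) bound the causal impact of an untrialed machine learning (ML) model using earlier trials, allowing user trust to depend on the model's held-out performance. Users, however, see how a model performs in deployment, where a heeded alert can prevent the predicted event and so look like a false alarm. We ask what this feedback does to ongoing validation, and find that it helps. We derive sharp bounds and prove that their squared widths, summed along any sequence of trials, never exceed $1+1/\lambda$, where $\lambda$ is the strength of the feedback. Hence at most $(1+1/\lambda)/\varepsilon^2$ trials validate an infinite stream of arbitrary updates to tolerance $\varepsilon$. The constant is optimal for $\lambda\le 1/2$, and without feedback no finite bound exists. When users respond to precision, we also find the exact minimax width over all future models after $R$ stages of trials: it is $R^R/(R+1)^{R+1}$.

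## 1 Introduction

ML alerting systems are updated far more often than they can be tested in randomized controlled trials (RCTs). Chen and Oberst (2025) showed how to bound the impact of an update with data from a prior RCT. In their framework, an alert is more effective when it comes from a better-performing model, and performance is a number computed before deployment.

This suggests a simple rule: accept the bounds when they are narrow, and run a new trial otherwise. However, the rule may order trials forever. An update that outperforms all trialed models has an uninformative bound on one side, however many trials have been run.

We consider a feature of alerting that this framework leaves out. Users judge a model by how often its alerts come true, but the purpose of an alert is to stop it from coming true. More trust leads to more prevention, which lowers observed performance and hence trust. The performance of an untrialed model is then an unknown equilibrium, which would seem to make validation harder. We show that it puts a finite limit on the number of trials that are ever needed.

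Our contributions are:

- We give sharp bounds on the impact of an untrialed model under this feedback (Theorem 3.1).
- We bound the lifetime number of trials, with no restriction on the covariates, the model class, or the number and order of updates (Theorem 3.2). The bound is tight (Theorem 3.3), and extends to downstream outcomes (Theorem 3.4) and finite samples (Proposition 3.1).
- We determine exactly how well $R$ stages of trials, run in advance, can validate all future models (Theorem 3.5).

**Related literature:** Zhang et al. (2026) tighten the bounds of Chen and Oberst using the correctness of individual predictions, and explicitly assume that predictions do not affect the label. Nercessian et al. (2025) reuse trial data without a trust effect. The feedback we study combines two known phenomena: false alarms reduce compliance (Breznitz, 1984; Bliss et al., 1995), and acting on predictions changes their accuracy (Lenert et al., 2019; Perdomo et al., 2020). Jagadeesan et al. (2022) bound the risk of undeployed models under the latter effect, using a Lipschitz condition that we do not need.

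Combining monotone envelopes with an equilibrium condition, as Theorem 3.1 does, follows Manski (1997, 2013) and Lazzati (2015). Counting the occasions on which a learner must ask for data is the idea of KWIK learning (Li et al., 2008) and of the eluder dimension (Russo and Van Roy, 2013). To our knowledge, it was not known that this count is finite for equilibria of arbitrary, patient-specific monotone responses.

## 2 Model and Problem Setup

**Notation:** Covariates $X\in\mathcal X$ have a known distribution $P$, and statements about $x$ hold up to $P$-null sets. A model $\pi$ raises an alert ($A=1$) on a set $S_\pi$ of probability $p_\pi>0$. Given action $a$ and performance $m\in[0,1]$, let $O(a,m)\in\{0,1\}$ indicate onset of the predicted disease. Let $Y(a,m)\in[0,1]$ be a downstream outcome, such as survival.

**Assumption 2.1 (Neutral action and monotonicity).** $O(0,m)$ and $Y(0,m)$ do not depend on $m$. The onset $O(1,m)$ is non-increasing in $m$, and $r(x,m):=P(O(1,m)=1\mid X=x)$ is continuous in $m$.

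These are the assumptions of Chen and Oberst applied to onset, with continuity added so that an equilibrium exists. We call any measurable $r:\mathcal X\times[0,1]\to[0,1]$ that is continuous and non-increasing in $m$ a *response*. Every response arises from a structural causal model (SCM), by thresholding uniform noise. It can be arbitrarily steep and can vary arbitrarily across patients.

**Assumption 2.2 (Performance feedback).** Each model has a known continuous, non-decreasing function $\varphi_\pi:[0,p_\pi]\to[0,1]$. When $\pi$ is deployed, its true-alert rate $T=P(A=1,O=1)$ and its performance $M$ satisfy
$$T=\int_{S_\pi} r(x,M)\,dP(x),\qquad M=\varphi_\pi(T).\tag{1}$$

The solution is unique, because $t-\int_{S_\pi}r(x,\varphi_\pi(t))\,dP$ is continuous, strictly increasing, non-positive at $0$ and non-negative at $p_\pi$. We say that feedback has *strength* $\lambda$ if, for every model,
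$$\varphi_\pi(t')-\varphi_\pi(t)\ge\lambda(t'-t)\quad\text{whenever } t'\ge t.$$

**Example 1 (Performance metrics).** Deployed precision is $\varphi_\pi(t)=t/p_\pi$. Deployed accuracy is $\varphi_\pi(t)=t+P(X\notin S_\pi,\,O(0,m)=0)$. Both have strength $1$. Users who put weight $\lambda$ on either one and weight $1-\lambda$ on a held-out score $f_M(\pi)$ give strength $\lambda$. The setting of Chen and Oberst is $\varphi_\pi\equiv f_M(\pi)$, where $\lambda=0$.

Until Proposition 3.1, we work with the population distribution of each trial. A trial of $\pi_k$, with alert set $S_k$, reveals $r_k(x):=r(x,M_k)$ on $S_k$, and hence $T_k$ and $M_k$. A response $r'$ is *consistent* with this trial if it produces the same distribution. By uniqueness in (1), this holds exactly when $r'(x,M_k)=r_k(x)$ on $S_k$.

## 3 Identification and Bounds

**Goal:** We assume that a control arm is available, so outcomes of patients without alerts are identified. Bounding the onset rate under a new model $\pi$ then amounts to bounding $T(\pi)$. Let $I(\pi)$ be the set of values of $T(\pi)$ over all responses consistent with the completed trials.

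**Definition 3.1 (Envelopes).** With $\max\varnothing=0$ and $\min\varnothing=1$, let
$$\ell(x,m)=\max\{r_k(x):x\in S_k,\ M_k\ge m\},\qquad u(x,m)=\min\{r_k(x):x\in S_k,\ M_k\le m\}.$$
Let $L_\pi(m)$ and $U_\pi(m)$ be their integrals over $S_\pi$.

These are the bounds of Chen and Oberst at a hypothetical performance $m$. Under feedback, a candidate value must lie within the bounds at the performance that it would itself produce.

**Theorem 3.1 (Sharp bounds).** *The identified set is the interval*
$$I(\pi)=\{t\in[0,p_\pi]:L_\pi(\varphi_\pi(t))\le t\le U_\pi(\varphi_\pi(t))\}.$$

All proofs are in Appendix A.

**How many trials will ever be needed?** Let $\pi_1,\pi_2,\dots$ be any sequence of trialed models, possibly chosen in light of earlier results. Let $W_k$ be the width of $I(\pi_k)$ just before $\pi_k$ is trialed. Our main result is the following.

**Theorem 3.2 (Trial budget).** *If feedback has strength $\lambda>0$, then*
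$$\sum_{k\ge1}W_k^2\le 1+\frac1\lambda .$$
*In particular, the rule that trials an update exactly when its width is at least $\varepsilon$ orders at most $(1+1/\lambda)/\varepsilon^2$ trials on any stream of updates.*

For intuition, think of each patient as having a threshold of performance above which an alert prevents onset. Past trials confine that threshold to an interval. A trial that resolves uncertainty $W$ shortens the intervals of a fraction of patients of order $W$, each by an amount of order $\lambda W$, and the intervals start with length one. A trial also reveals the order of thresholds for some pairs of patients, and each pair can be ordered only once. These two resources give the terms $1/\lambda$ and $1$.

**Theorem 3.3 (Tightness of Theorem 3.2).** *Consider the worst-case number of trials ordered by this rule, over populations, responses and streams.*

1. *For strength $0<\lambda\le1/2$, it is $(1+1/\lambda-o(1))/\varepsilon^2$ as $\varepsilon\to0$.*
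2. *For deployed precision, it lies between $1/(18\varepsilon^2)$ and $2/\varepsilon^2$ whenever $1/(6\varepsilon)$ is an integer.*
3. *For $\lambda=0$, it is infinite for every $\varepsilon<1$.*

**What about downstream outcomes?** Bounding total onset does not suffice to bound survival, since it matters whose disease is prevented. A budget nevertheless holds if trust affects $Y$ only through prevention.

**Assumption 3.1 (Trust acts through onset).** $Y(1,m)=f_Y(X,O(1,m),\epsilon_Y)$, where $\epsilon_Y$ does not depend on $m$ but may be correlated with the potential onsets.

Write $\mu(x,m)=\mathbb E[Y(1,m)\mid X=x]$, and let
$$D_k=\sup\int_{S_k}|\mu'(x,M')-\mu''(x,M'')|\,dP.$$
The supremum is over pairs of SCMs that satisfy our assumptions and match the first $k-1$ trials, and $M',M''$ are their equilibria under $\pi_k$. Thus $D_k$ bounds the width of the identified set for $\mathbb E[Y(\pi_k)\mathbf 1\{X\in G\}]$ for every subgroup $G$, including the whole population.

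**Theorem 3.4 (Downstream outcomes).** *Under Assumption 3.1 and strength $\lambda>0$, we have $\sum_k D_k^2\le112+8/\lambda$.*

**Can we still trial just once?** One might prefer to run all trials before any update arrives. An *$R$-stage design* trials finitely many models at each stage, chosen as a deterministic function of earlier results. The number of arms is otherwise unlimited.

**Theorem 3.5 (Minimax width).** *Suppose that $P$ is atomless and performance is deployed precision. Then*
$$\inf_{R\text{-stage designs}}\ \sup_r\ \sup_\pi\ \operatorname{width} I(\pi)=w_R:=\frac{R^R}{(R+1)^{R+1}}.$$
*The value $w_1=1/4$ is attained by a single model that always alerts.*

Since $w_R\sim1/(eR)$, validating every possible model to tolerance $\varepsilon$ takes about $1/(e\varepsilon)$ stages. Extra arms cannot replace stages, because the designer can no longer choose an arm's performance. To reach a high precision, one must first find patients whose risk stays high under high trust.

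The case $R=1$ is notable because Chen and Oberst use the always-alert trial as their example of a design that trust effects rule out. Under feedback, no single-stage trial has a better worst-case width.

**Does the budget survive sampling error?** It does, although the performance of each arm must now be estimated.

**Proposition 3.1 (Finite samples).** *Let $\lambda>0$ and $\varepsilon,\alpha\in(0,1)$. Suppose that $N$ updates are fixed independently of the trial data and revealed one at a time. Suppose that each trial samples*
$$n\ge192\,\varepsilon^{-2}\big[(1+8/\varepsilon)\ln(N+1)+\ln(4/\alpha)\big]$$
*independent patients at equilibrium. The procedure in Appendix A.6 reports an interval of width at most $\varepsilon$ for each $T(\pi_j)$. With probability at least $1-\alpha$, all the intervals are correct and at most $16/\varepsilon+128/(\lambda\varepsilon^2)$ trials are ordered.*

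## 4 Recommendations for Trial Design

**Recommendation: Record the predicted event in every arm.** Even when survival is the endpoint, onset determines the performance that users experience. Theorem 3.1 needs patient-level onset data from past trials, including trials of retired models.

**Recommendation: Plan for occasional re-trials.** Adding arms to one trial cannot guarantee a width below $1/4$. Re-trialing when the bounds are wide achieves any tolerance, and only exposes patients to models that were actually proposed for deployment.

## 5 Worked Example

We borrow the population and models from the simulation of Chen and Oberst. Here $X$ is uniform on $\{0,1,2,3\}$, with untreated onset rates $r_0=(0.9,0.7,0.6,0.5)$. The trialed models alert on $\{1\}$ and $\{2,3\}$, and the update $\pi$ alerts on $\{1,2,3\}$.

Suppose that users act on an alert with probability equal to its deployed precision, and that acting prevents onset. Then $r(x,m)=r_0(x)(1-m)$, which the analyst does not know. Solving (1) gives $M_1=7/17$, $M_2=11/31$ and $T(\pi)=9/32\approx0.281$.

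For $M_2<m<M_1$, the envelopes give $[L_\pi(m),U_\pi(m)]\approx[0.103,0.427]$. These are also the bounds obtained by ranking the models on held-out precision. For $m\ge M_1$ we have $U_\pi(m)\approx0.280<3m/4$, and for $m\le M_2$ we have $L_\pi(m)\approx0.280>3m/4$. Theorem 3.1 excludes both ranges and leaves
$$I(\pi)=\left(\tfrac34M_2,\ \tfrac34M_1\right)\approx(0.266,\,0.309).$$
Accounting for feedback narrows the bounds more than sevenfold on the same data.

## 6 Conclusion and Limitations

When users judge alerts by outcomes that the alerts help prevent, finitely many trials validate an unlimited stream of updates. Any positive feedback strength suffices.

Our results concern binary alerts, a stable population, a known performance metric, and trials long enough to reach equilibrium. They do not cover self-fulfilling predictions or diagnostic labels that alerts cannot change. The budget is a worst-case guarantee and is large at clinically small tolerances. The constants in Theorem 3.4 and Proposition 3.1 are not optimized, and we give no closed form for the downstream identified set. The optimal constant in Theorem 3.2 remains open for $\lambda>1/2$.

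## A Proofs

### A.1 Proof of Theorem 3.1

Any consistent response satisfies $\ell\le r'\le u$ by monotonicity. Integrating over $S_\pi$ at its equilibrium shows that the stated inequalities are necessary.

Conversely, suppose that $t$ satisfies them, and put $m=\varphi_\pi(t)$. Some convex combination $v$ of $\ell(\cdot,m)$ and $u(\cdot,m)$ integrates to $t$ over $S_\pi$. For each $x$, take the point $(m,v(x))$ and the points $(M_k,r_k(x))$ with $x\in S_k$. They lie on a non-increasing graph. Ties cause no conflict, since $m=M_k$ forces $v(x)=r_k(x)$. Interpolate linearly and extend by constants. The result is a consistent response for which $(t,m)$ solves (1).

The set is an interval because $t-L_\pi(\varphi_\pi(t))$ and $t-U_\pi(\varphi_\pi(t))$ are increasing. ∎

### A.2 Proof of Theorem 3.2

Give $\mathcal X\times[0,1)$ the probability measure $\nu=P\times\text{Lebesgue}$. Split $S_k\times[0,1)$ into
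$$E_k=\{(x,y):x\in S_k,\ y<r_k(x)\}$$
and its complement $F_k$. These represent true and false alerts, and $\nu(E_k)=T_k$. By monotonicity,
$$E_i\cap F_j\ne\varnothing\ \Longrightarrow\ M_i<M_j.\tag{2}$$

**Intervals.** For a point $\omega=(x,y)$, define
$$\mathrm{lo}_k(\omega)=\max\{M_j:j\le k,\ \omega\in E_j\},\qquad \mathrm{hi}_k(\omega)=\min\{M_j:j\le k,\ \omega\in F_j\},$$
with defaults $0$ and $1$. The first is non-decreasing in $k$, the second is non-increasing, and $\mathrm{lo}_k\le\mathrm{hi}_k$ by (2). Let $\gamma_k$ be the decrease in $\int(\mathrm{hi}-\mathrm{lo})\,d\nu$ at trial $k$. Then $\sum_k\gamma_k\le1$.

**Pairs.** Say that trial $j$ *orders* the pairs in $E_j\times F_j$. Let $\beta_k$ be the $\nu\times\nu$ measure of the pairs first ordered by trial $k$. If trial $i$ ordered $(\omega,\omega')$ and trial $j$ ordered $(\omega',\omega)$, then (2) would give both $M_i<M_j$ and $M_j<M_i$. So the set of pairs that are ever ordered is disjoint from its reflection, and $\sum_k\beta_k\le1/2$.

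**Lemma A.1.** *Let $r',r''$ be responses consistent with the first $k-1$ trials. Let $(T',M',E')$ and $(T'',M'',E'')$ be their analogues of $(T_k,M_k,E_k)$ under $\pi_k$. Then:*

1. *On $E_k\setminus E'$, we have $\mathrm{lo}_k-\mathrm{lo}_{k-1}\ge M_k-M'$.*
2. *On $E''\setminus E_k$, we have $\mathrm{hi}_{k-1}-\mathrm{hi}_k\ge M''-M_k$.*
3. *$\beta_k\ge\nu(E_k\setminus E')\,\nu(E''\setminus E_k)$.*

*Proof.* Let $\omega=(x,y)\in E_k\setminus E'$. If $\omega\in E_j$ with $j<k$, then $r'(x,M')\le y<r'(x,M_j)$, so $M_j<M'$. Hence $\mathrm{lo}_{k-1}(\omega)\le M'$, while $\mathrm{lo}_k(\omega)\ge M_k$. This proves part 1. In the same way, $\omega'\in(E''\setminus E_k)\cap F_j$ with $j<k$ implies $M_j>M''$, which proves part 2.

For part 3, we may assume that both sets have positive measure, and we first suppose that $M'\le M''$. Trial $k$ orders each pair $(\omega,\omega')$ as above. An earlier trial $j$ ordering it would have $M''<M_j<M'$, which is impossible. This proves part 3 under the condition $M'\le M''$. We assert and use part 3 only under that condition. ∎

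Now take consistent responses with $T'\le T_k\le T''$, so that $M'\le M''$. Put $a=T_k-T'$ and $b=T''-T_k$. Then
$$\nu(E_k\setminus E')\ge a,\quad \nu(E''\setminus E_k)\ge b,\quad M_k-M'\ge\lambda a,\quad M''-M_k\ge\lambda b.$$
The lemma gives $\gamma_k\ge\lambda(a^2+b^2)$ and $\beta_k\ge ab$. Since $T_k\in I(\pi_k)$, the supremum of $a+b$ is $W_k$. Therefore
$$W_k^2\le\gamma_k/\lambda+2\beta_k,$$
and summing over $k$ completes the proof. ∎

### A.3 Proof of Theorem 3.3

The upper bounds follow from Theorem 3.2.

**Part 1.** Let $q=\varepsilon/2$, and let $K$ be the largest even integer with $Kq<1$. Put $s=\lambda/K$ and $J=\lfloor1/s\rfloor$, so that $\lambda q<s$ and $J\ge2K$. We refer to performance $hs$ as *level* $h$.

The population has groups $1,\dots,K$ of mass $q$, and an atomless remainder with zero risk. Group $i$ has risk $1$ up to level $2i-1$ and risk $0$ from level $2i+1$, with linear interpolation between.

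Each model alerts two groups. To make the models distinct, each also alerts its own piece of the remainder, of mass at most $1/K-q$. A model *placed at level $h$*, where $c$ of its groups have risk $1$ and the others risk $0$, is given
$$\varphi(t)=hs+\lambda(t-cq).$$
Its equilibrium is $T=cq$ and $M=hs$. The stream has three phases.

- **(a)** For each even $i$, place $\{i-1,i\}$ at levels $2,4,\dots,i-2$ in turn. Here $c=2$.
- **(b)** For each even $i$, place $\{i-1,i\}$ at levels $J-2,J-4,\dots$ for as long as the level is at least $K+i+1$. Here $c=0$.
- **(c)** For all $i>j$, in decreasing order of $i-j$, place $\{i,j\}$ at level $i+j$. Group $i$ has risk $1$ and group $j$ has risk $0$, so $c=1$.

In each phase $\varphi$ takes values in $[0,Js]\subseteq[0,1]$.

We claim that both $0$ and $2q$ lie in each model's identified set. By Theorem 3.1, two conditions on its groups suffice: all earlier observations of risk $1$ were made below $\varphi(0)$, and all earlier observations of risk $0$ were made above $\varphi(2q)$. Since $\lambda q<s$, these follow from the facts below.

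- In (a), risk $1$ was seen only at levels at most $h-2$, and risk $0$ was never seen.
- In (b), risk $1$ was seen only below level $h$, and risk $0$ only at levels at least $h+2$.
- In (c), risk $1$ was seen only at levels at most $h-1$. For group $i$ these levels are at most $i-1$ or equal $i+j'$ with $j'<j$, and for group $j$ they are at most $2j-1$. Risk $0$ was seen only at levels at least $h+1$. For group $j$ these levels are at least $K+j+1$ or equal $i'+j$ with $i'>i$, and for group $i$ they are at least $2i+1$.

Thus every model has width at least $\varepsilon$ and is trialed. The number of models is at least
$$\frac K2\cdot\frac{J-K}{2}+\binom K2-O(K)=\frac{K^2}{4}\Big(1+\frac1\lambda\Big)-O(K),$$
and $K\sim2/\varepsilon$.

**Part 2.** Let $\varepsilon=1/(6b)$. Split an atomless population into sets $H$ and $C$ of mass $1/3$, and sets $G_1,\dots,G_{2b}$ of mass $\varepsilon$. Let the risk be identically $0$ on $C$ and identically $1$ elsewhere.

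First submit $H$ and $C$. Both are trialed, with precisions $1$ and $0$, which identifies their risks at every performance. Then, for each $i$ and for $j=0,\dots,b-1$ in turn, alert $G_i$, mass $2j\varepsilon$ of $H$, and mass $1/3-2j\varepsilon$ of $C$. This model has $p=1/3+\varepsilon$ and $M=(2j+1)\varepsilon/p$. Earlier trials alerted $G_i$ only at performances below $2j\varepsilon/p$, so its identified set is $[2j\varepsilon,(2j+1)\varepsilon]$. All $2b^2=1/(18\varepsilon^2)$ such models are trialed.

**Part 3.** Take $r\equiv1$ and distinct models with $p_\pi\ge\varepsilon$ and strictly increasing held-out scores. Each has $I(\pi)=[0,p_\pi]$. ∎

### A.4 Proof of Theorem 3.4

Take an SCM that matches the first $k-1$ trials. Put $a=\nu(E_k\setminus E')$ and $b=\nu(E'\setminus E_k)$, so that
$$a-b=T_k-T',\qquad a+b=\int_{S_k}|r'(x,M')-r_k(x)|\,dP.$$
Apply Lemma A.1 with $r''=r'$, so that $M'=M''$. Part 1 (if $a\ge b$) or part 2 (if $a<b$) gives $\gamma_k\ge\lambda(a-b)^2$, and part 3 gives $\beta_k\ge ab$. Hence
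$$(a+b)^2\le\rho_k^2:=\gamma_k/\lambda+4\beta_k,\qquad\sum_k\rho_k^2\le2+1/\lambda.$$

For $x\in S_k$, let $d_k(x)$ be the minimum of $|r_k(x)-r_j(x)|$ over $j<k$ with $x\in S_j$, or $1/2$ if there is no such $j$. Set $d_k=0$ outside $S_k$. For fixed $x$, the values $r_k(x)\in[0,1]$ with $d_k(x)>z$ are pairwise more than $z$ apart, so there are at most $1+1/z$ of them. Therefore
$$\sum_kd_k(x)^2\le\int_0^1 2z(1+1/z)\,dz=3.$$

By Assumption 3.1, $Y(1,m)$ and $Y(1,\tilde m)$ differ only if the onsets differ. By monotonicity, this has conditional probability $|r(x,m)-r(x,\tilde m)|$. So in every admissible SCM,
$$|\mu(x,m)-\mu(x,\tilde m)|\le|r(x,m)-r(x,\tilde m)|.$$
The true and alternative SCMs agree on the trial $j$ that attains $d_k(x)$. Comparing both with that trial gives
$$|\mu'(x,M')-\mu(x,M_k)|\le|r'(x,M')-r_j(x)|+d_k(x)\le|r'(x,M')-r_k(x)|+2d_k(x).$$
The final bound is trivial if there is no such $j$. Integrating and using the triangle inequality, $D_k\le2\rho_k+4\int d_k\,dP$. By Jensen's inequality, $D_k^2\le8\rho_k^2+32\int d_k^2\,dP$, and these sum to at most $112+8/\lambda$. ∎

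### A.5 Proof of Theorem 3.5

Note that $w_R=\max_{v\in[0,1]}v^R(1-v)$.

**Lower bound.** Fix a design and numbers $0<m_0<\dots<m_R<1$. We construct sets $\mathcal X=H_0\supseteq\dots\supseteq H_R$. On $H_{k-1}\setminus H_k$, the risk will be $1$ up to $m_{k-1}$, $0$ from $m_k$, and linear between. On $H_R$ it will be identically $1$. Thus $H_1,\dots,H_k$ determine the response on $[0,m_k]$, and $r(\cdot,m_k)=\mathbf 1_{H_k}$.

The alert sets chosen at stage $k$ cut $H_{k-1}$ into finitely many cells. Let $H_k$ contain a fraction $m_k$ of each cell. Every alert set $S$ of that stage then satisfies $\int_S r(x,m_k)\,dP\le m_kP(S)$, so its equilibrium precision is at most $m_k$. The results of stage $k$ therefore do not depend on later choices, and the construction is well defined.

After $R$ stages, no trial has performance above $m_R$. Consider the model that alerts on $H_R$, which has $p=\prod_{k=1}^R m_k$. By Theorem 3.1, its identified set contains $(m_Rp,\,p]$. Letting all $m_k$ tend to $R/(R+1)$ gives the lower bound $w_R$.

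**Upper bound.** We first show that nested alert sets $S\subseteq S'$, of masses $p\le p'$, have
$$|M'-M|\le(p'-p)/p'.\tag{3}$$
If $M'\ge M$, then $T'=p'M'\ge T$, and monotonicity gives $T'\le T+p'-p$. If $M'<M$, then monotonicity gives $T'\ge T$, and $T'\le p'M\le T+p'-p$. In both cases $p'(M'-M)=(T'-T)-M(p'-p)$ is a difference of two numbers in $[0,p'-p]$, which proves (3).

Fix $\delta>0$ and let $\mathcal P_1=\{\mathcal X\}$. At stage $k$, trial each cell of the partition $\mathcal P_k$ as an alert set, and let $Z_k(x)$ be the risk observed at $x$. Let $\mathcal P_{k+1}$ be a finite refinement on whose cells $Z_k$ varies by at most $\delta$, discarding null cells. Let $m^-$ and $m^+$ be the least and greatest precisions of the cells of $\mathcal P_1,\dots,\mathcal P_R$.

Let $\underline Z_k$ be the infimum of $Z_k$ on each cell of $\mathcal P_{k+1}$. The mean of $Z_k$ on a cell of $\mathcal P_k$ is that cell's precision, so $\mathbb E[\underline Z_k\mid\mathcal P_k]\le m^+$. Iterated conditioning gives $\mathbb E\prod_k\underline Z_k\le(m^+)^R$.

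For $z,m\in[0,1]$ we have $m^R(z-m)_+\le w_Rz^R$, as is seen by putting $v=m/z$ when $z>m$. Taking $z=\min_k\underline Z_k$ and $m=m^+$ yields the first of the bounds
$$\mathbb E(\min_kZ_k-m^+)_+\le w_R+\delta,\qquad\mathbb E(m^--\max_kZ_k)_+\le w_R+\delta.\tag{4}$$
(If $m^+=0$, it holds because $Z_1=0$.) The second follows from the same argument applied to $1-Z_k$.

We add further arms at stage $R$. Let $p_0$ be the least mass of a cell of $\mathcal P_R$. Refine $\mathcal P_R$ into finitely many pieces of mass at most $\delta p_0$, and trial every nonempty union of pieces.

Let $C^-$ and $C^+$ be cells with precisions $m^-$ and $m^+$. For any piece $B$, move from $C^-\cup B$ to $\mathcal X$ and then to $C^+\cup B$, one piece at a time, always keeping $B$. By (3), precision starts within $\delta$ of $m^-$, moves in steps of at most $\delta$, and ends within $\delta$ of $m^+$. So for each $c\in[m^-,m^+]$, every patient is alerted in some arm with precision within $\delta$ of $c$.

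Now take any $\pi$ with alert mass $p$, and any $a<b$ with $pa,pb\in I(\pi)$. If every patient had been alerted at some precision in $[a,b]$, we would have $pb\le U_\pi(b)\le L_\pi(a)\le pa$, a contradiction. Hence $[a+\delta,b-\delta]$ does not meet $[m^-,m^+]$.

If that interval is empty, then $p(b-a)<2\delta$. If it lies above $m^+$, then $u(x,b)\le\min_kZ_k(x)$ and $a>m^+-\delta$, so (4) gives
$$p(b-a)\le\delta+\int_{S_\pi}\big(u(x,b)-m^+\big)\,dP\le w_R+2\delta.$$
The case below $m^-$ is symmetric. Letting $\delta\to0$ proves the upper bound.

For $R=1$, the always-alert arm already alerts every patient at precision $m^-=m^+$. The argument then applies with $\delta=0$, $\underline Z_1=Z_1$ and no further arms. ∎

### A.6 Proof of Proposition 3.1

Put $\delta=\varepsilon/8$. Imagine that a sample $(X_{ki},O_{ki})_{i\le n}$ is drawn in advance for each update $k$, and is revealed only if that update is trialed.

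**Estimates.** For an increasing list $\sigma$ of indices, let $k_\sigma(x)$ be the last index $k$ in $\sigma$ with $x\in S_k$. Set $f^1_\sigma(x)=r_{k_\sigma(x)}(x)$ and $f^0_\sigma(x)=1-r_{k_\sigma(x)}(x)$, with both equal to zero if there is no such index. For $o\in\{0,1\}$, an unbiased estimate of $Q^o_\sigma(\pi):=\int_{S_\pi}f^o_\sigma\,dP$ is
$$\hat Q^o_\sigma(\pi)=\frac1n\sum_{k\in\sigma}\sum_{i\le n}\mathbf 1\{O_{ki}=o,\ X_{ki}\in S_\pi,\ k_\sigma(X_{ki})=k\}.$$

The indicators are independent and have total mean at most $n$. By Bernstein's inequality, the error exceeds $\delta$ with probability at most $2e^{-n\delta^2/3}$. There are at most $2(N+1)^{1+1/\delta}$ choices of $o$, an update, and a list of length at most $1/\delta$. With probability at least $1-\alpha$, all of these errors are therefore at most $\delta$. We work on this event.

**Procedure.** For each $g\in\{0,\lambda\delta,2\lambda\delta,\dots\}\cap[0,1]$, keep two lists $\sigma^1_g$ and $\sigma^0_g$, initially empty. When $\pi=\pi_j$ arrives, write $\hat Q^o_g$ for $\hat Q^o_{\sigma^o_g}(\pi)$. With $t$ ranging over $[0,p_\pi]$, compute
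$$\underline t=\sup\big(\{0\}\cup\{t:\ t\le\hat Q^1_g-\delta\text{ for some }g\ge\varphi_\pi(t)\}\big),$$
$$\bar t=\inf\big(\{p_\pi\}\cup\{t:\ p_\pi-t\le\hat Q^0_g-\delta\text{ for some }g\le\varphi_\pi(t)\}\big).$$

If $\bar t-\underline t\le\varepsilon$, report $[\underline t,\bar t]$. Otherwise, trial $\pi$, set $\hat T=\min\{\hat Q^1_{(j)}(\pi),p_\pi\}$, and report $[\hat T-\delta,\hat T+\delta]$, which contains $T$. After a trial, for each $g$:

- Append $j$ to $\sigma^1_g$ if $\hat T\ge\hat Q^1_g+3\delta$ and $g\le\varphi_\pi(\hat T-\delta)$.
- Append $j$ to $\sigma^0_g$ if $p_\pi-\hat T\ge\hat Q^0_g+3\delta$ and $g\ge\varphi_\pi(\hat T+\delta)$.

Each append raises the corresponding $\int f^o_\sigma\,dP\in[0,1]$ by at least $\delta$. By induction, every list has length at most $1/\delta$, so all the estimates used are accurate to $\delta$.

**Validity.** Members of $\sigma^1_g$ have performance at least $g$, so $f^1_{\sigma^1_g}\le r(\cdot,g)$. Suppose that $t$ and $g$ satisfy the condition defining $\underline t$, but $T<t$. Then $M\le g$, and
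$$T\ge\int_{S_\pi}r(x,g)\,dP\ge\hat Q^1_g-\delta\ge t,$$
a contradiction. So $T\ge\underline t$. The same argument with $1-r$ gives $T\le\bar t$.

**Number of trials.** If a trial is ordered, then $\hat T-\underline t>4\delta$ or $\bar t-\hat T>4\delta$. In the first case, the interval $[\varphi_\pi(\hat T-2\delta),\varphi_\pi(\hat T-\delta)]$ has length at least $\lambda\delta$, so it contains a grid point $g$. The value $t=\hat T-4\delta$ exceeds $\underline t$ and has $\varphi_\pi(t)\le g$. Hence $t>\hat Q^1_g-\delta$, and $j$ is appended to $\sigma^1_g$. The second case is symmetric.

Every trial therefore lengthens some list, and the number of trials is at most
$$\frac2\delta\Big(1+\frac1{\lambda\delta}\Big)=\frac{16}{\varepsilon}+\frac{128}{\lambda\varepsilon^2}.\qquad∎$$
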